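# Sharp Order–Accuracy Bounds for Safety Monitoring of Dynamical Systems with Smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety monitor encloses the state of a plant in a box computed from input bounds and measurements. This paper studies how many states a monitor needs to approach the tightest box that the data allow. A monitor may be any causal system whose $N$ states depend continuously on the data. It has accuracy $\varepsilon$ if its box exceeds by at most $\varepsilon$ the tightest box for sensor intervals widened by $\varepsilon$. For a smooth neural plant on a finite horizon, the best accuracy is $\Theta(N^{-2})$, provided that the sensors have relative degree at least two and some measured variable is driven by other states. The exponent is independent of the plant dimension and of the network. When measurements are used only through output injection and the injected model is smooth and contracting, the upper bound holds for all time. It is sharp whenever an impulse response crosses zero transversally. If the injected model is analytic and each state equation has its own uncertain input, an exact monitor of finite order exists if and only if the flow is sign-stable. Two ReLU examples show that smoothness, and with sensors the finite horizon, matter. All bounds concern memory, not computation time.

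## 1. Introduction

Neural networks now close feedback loops in vehicles and other safety-critical systems. Verifying such loops offline is expensive, so it is attractive to compute guaranteed state bounds while the system runs. Any slack in these bounds can cause a false alarm, and one would like to know how much slack is unavoidable.

Interval observers compute such bounds by making the estimation error a positive system (Gouzé et al., 2000; Efimov & Raïssi, 2016), often after a change of coordinates (Dinh & Tran, 2025). Xiang (2021) extended them to plants containing a neural network by means of two auxiliary networks. Wang et al. (2024) designed the gains of that observer with quadratic constraints on the activations. These are sufficient conditions for bounded error within one architecture. They do not say whether another architecture, or a higher order, could deliver the best possible bounds.

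The best bounds are given by the set of all states compatible with the data (Bertsekas & Rhodes, 1971). Set-based observers approximate this set (Shamma & Tu, 1997; Holzinger & Althoff, 2026). General representations suffer from the dimension $n$. With $N$ facets, a convex body is approximated at the rate $N^{-2/(n-1)}$ (Dudley, 1974), and $N$ max-plus basis functions give the rate $N^{-2/n}$ (Gaubert et al., 2011). Without measurements, exact bounds are available for monotone systems (Angeli & Sontag, 2003) and for systems with sign-stable sensitivities (Meyer et al., 2018). In stochastic filtering, exact filters of finite order need not exist (Hazewinkel et al., 1983). We know of no converse theorem or sharp order bound for guaranteed interval estimation.

The contributions of this paper are as follows.

1. For smooth plants whose sensors have relative degree at least two, we construct a monitor of order $N$ and accuracy $O(N^{-2})$ on any finite horizon. For smooth contracting models in output-injection form, the bound holds for all time (Theorem 1).
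2. No monitor does better if a measured variable is driven by other states, or if an impulse response crosses zero transversally (Theorem 2).
3. For analytic models in output-injection form with an independent input in each state equation, sign stability of the flow is necessary as well as sufficient for an exact monitor of finite order (Theorem 3).
4. One ReLU plant has accuracy no better than $N^{-7/4}$. A family of contracting ReLU plants needs exponential order on the infinite horizon (Theorem 4).

Several tools are borrowed. Antipodal lower bounds come from the theory of nonlinear widths (DeVore et al., 1989). The support-function estimate in Lemma 2 follows an idea of Veliov (1992). Lemma 4 applies max-plus test functions (Akian et al., 2008) to time instead of state. In linear model reduction, a kink in an impulse response is known to limit the approximation rate (Glover et al., 1990).

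Section 2 formulates the problem, and Section 3 proves the results. Section 4 applies them to lateral vehicle control. Section 5 concludes.

*Notations:* Vector inequalities are entrywise, $|\cdot|$ is the maximum norm, and $\mathbf e_i$ is a coordinate vector. We write $a_\pm=\max(\pm a,0)$, and $\square X$ for the smallest closed box containing $X$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the plant and the bound $R$ below, and on the horizon unless stated otherwise. They never depend on $N$.

## 2. System Description and Problem Formulation

### 2.1 System Description

Consider the plant
$$
\dot x=F(x)+Bu,\qquad F(x)=Ax+B_\Phi\Phi(x)+f(x),\qquad \underline y(t)\le Cx(t)\le\overline y(t), \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $C\in\mathbb R^{p\times n}$. Here $\Phi$ is a feedforward network with Lipschitz activations and $f$ is Lipschitz, so $F$ is globally Lipschitz. This is the model of Wang et al. (2024), except that the sensors report intervals. We allow $p=0$.

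Fix $R>0$. A trajectory is *admissible* if $|x(0)|\le R$ and $|u(t)|\le R$. Each of the following assumptions is used only where it is cited.

**Assumption 1.** $F$ is differentiable, and its Jacobian $J$ is locally Lipschitz.

**Assumption 2.** $CB=0$. This is vacuous when $p=0$.

**Assumption 3.** There are $K,\lambda>0$ such that any two solutions with the same input satisfy $|x(t)-x'(t)|\le Ke^{-\lambda(t-s)}|x(s)-x'(s)|$ for $t\ge s$.

Assumption 1 holds for tanh, sigmoid and softplus networks when $f$ is smooth. Assumption 2 holds, for example, when positions are measured and forces are uncertain. Under Assumption 3, admissible trajectories are bounded uniformly in time. To see this, take $\tau$ with $Ke^{-\lambda\tau}\le1/2$ and compare, on each interval of length $\tau$, with the solution starting at the origin.

**Remark 1 (output injection).** A Luenberger interval observer with gain $L$ encloses all trajectories of
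$$
\dot x=F(x)-LCx+Bu+Ly,
$$
in which $y$ is a known input. The best bounds for this injected model are those of an instance of (1) with $p=0$. Our results for $p=0$ therefore describe what can be achieved when measurements are used only through a fixed injection.

### 2.2 Problem Formulation

A *record* $d$ consists of a box in $[-R,R]^n$ for $x(0)$, input bounds $-R\le\underline u\le\overline u\le R$, and sensor bounds $\underline y\le\overline y$. All signals are Borel and locally bounded.

Let $X_\varepsilon(d,t)$ be the set of values $x(t)$ over all trajectories that start in the box, obey the input bounds, and satisfy
$$
\underline y-\varepsilon\le Cx\le\overline y+\varepsilon\quad\text{on }[0,t].
$$
The record is *consistent* at time $t$ if $X_0(d,t)\neq\emptyset$. A sensor bound is *inactive* if every admissible trajectory satisfies it.

**Definition 1.** A *monitor of order $N$* assigns a state $\xi_t(d)\in\mathbb R^N$ to each record consistent at time $t$, subject to two conditions.

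- The state $\xi_t(d)$ depends only on the initial box and the signals on $[0,t]$, and is continuous in them for the supremum norm.
- If $\xi_s(d)=\xi_s(d')$ and the signals agree on $(s,t]$, then $\xi_t(d)=\xi_t(d')$.

Its output $[\underline x(t),\overline x(t)]$ is an arbitrary function of $t$, of $\xi_t(d)$ and of the signal values at time $t$.

This includes every locally Lipschitz differential equation of order $N$ driven by the record. Time-varying gains, nonlinear coordinates and scheduled resets are allowed. Some condition such as continuity is needed, since one real number could otherwise encode a whole signal.

**Definition 2.** A monitor has *accuracy $\varepsilon$* on the horizon $T\in(0,\infty]$ if, for all $t\le T$ and all records consistent at $t$,
$$
X_0(d,t)\ \subseteq\ [\underline x(t),\overline x(t)]\ \subseteq\ \square X_\varepsilon(d,t)+[-\varepsilon,\varepsilon]^n. \tag{2}
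$$
It is *exact* if $\varepsilon=0$. Let $\mathcal E_N(T)$ be the infimum of the accuracies of monitors of order $N$. This quantity is nonincreasing in $N$.

The sensor bounds are widened in (2) because the tightest box can jump under an arbitrarily small change of a reading. For $p=0$, the accuracy is simply the excess over the tightest bounds.

**Problem 1.** When does an exact monitor of finite order exist? When it does not, how fast does $\mathcal E_N(T)$ decrease?

All our lower bounds use the following fact. Let $\Sigma=\{\sigma\in\mathbb R^{N+1}:|\sigma|=1\}$.

**Lemma 1.** *Let $(d_\sigma)_{\sigma\in\Sigma}$ be a continuous family of records consistent at time $t_0$. For every monitor of order $N$, there are $\sigma\in\Sigma$ and $k$ with $\sigma_k=1$ and $\xi_{t_0}(d_\sigma)=\xi_{t_0}(d_{-\sigma})$. Under any common continuation that keeps both records consistent, the two outputs agree at every later time.*

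*Proof.* By the Borsuk–Ulam theorem, a continuous map from $\Sigma$ to $\mathbb R^N$ takes equal values at some pair $\pm\sigma$. Exchange the two if necessary, and apply Definition 1. ∎

## 3. Order and Accuracy of Safety Monitors

### 3.1 Design of the Monitor

The monitor stores a summary of the signals and does not store a set of states. For the input bounds, two moments per time cell suffice.

**Lemma 2.** *Partition $[0,t]$ into cells of length at most $h$. Let $[\underline u,\overline u]$ and $[\underline u',\overline u']$ be scalar input bounds in $[-R,R]$. Suppose that $\overline u-\overline u'$ and $\underline u-\underline u'$ are orthogonal to $1$ and $s$ on every cell. Then for each $u'$ between $\underline u'$ and $\overline u'$ there is $u$ between $\underline u$ and $\overline u$ such that $U(s)=\int_0^s(u-u')$ and $V(s)=\int_0^sU$ satisfy*
$$
\|V\|_\infty\le5Rh^2,\qquad |U(t)|\le5Rh^2,\qquad \|U\|_\infty\le7Rh. \tag{3}
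$$

*Proof.* Let $\delta$ be either difference of bounds, and put $W(s)=\int_0^s(s-\tau)\delta(\tau)\,d\tau$. Both $W$ and $\dot W$ vanish at all cell endpoints, so $|W|\le Rh^2$. For a convex function $\varphi$ with slopes in $[-1,0]$, two integrations by parts give
$$
\Big|\int_0^t\varphi\delta\Big|=\Big|\int_0^t W\,d\dot\varphi\Big|\le Rh^2. \tag{4}
$$

Map an input to its double primitive and its total integral, viewed in $C[0,t]\times\mathbb R$ with the maximum norm. The two sets of allowed inputs have convex images $S$ and $S'$. A functional of norm at most one acts on inputs as $\int gu$, where
$$
g(s)=c+\int(\tau-s)_+\,d\mu(\tau),\qquad |c|+\|\mu\|\le1.
$$
Splitting $\mu$ into its positive and negative parts gives $g=g_1-g_2$, with $g_1,g_2$ convex and with slopes in $[-1,0]$. The function $g_3=\max(g_1,g_2)$ has the same properties, and $g_+=g_3-g_2$, $g_-=g_3-g_1$.

The supremum of the functional over $S$ is $\int(g_+\overline u-g_-\underline u)$. By (4), it differs from the supremum over $S'$ by at most $4Rh^2$. The Hahn–Banach theorem shows that each point of $S'$ has distance at most $4Rh^2$ from $S$. This proves the first two bounds.

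Finally, $U$ is $2R$-Lipschitz and $U(0)=0$. If $|U(s)|=a$, then $V$ changes by at least $a^2/(4R)$ on $[s-a/(2R),s]$. Hence $a^2\le8R\|V\|_\infty\le40R^2h^2$. ∎

**Lemma 3.** *Let $t\le T<\infty$. Let $x,x'$ start at the same point of a fixed bounded set, with inputs bounded by $R$ that satisfy (3) in each channel. Then $x-x'=O(h)$ on $[0,t]$. Under Assumption 1, $x-x'-BU=O(h^2)$ on $[0,t]$.*

*Proof.* The function $e=x-x'-BU$ satisfies $e(0)=0$ and $\dot e=F(x'+BU+e)-F(x')$. Gronwall's inequality gives the first claim. Under Assumption 1,
$$
\dot e=J(x')BU+O(|e|)+O(|U|^2).
$$
The matrix $J(x'(s))$ is Lipschitz in $s$. Integration by parts therefore gives $\int_0^sJ(x')BU=O(\|V\|_\infty)=O(h^2)$. Apply Gronwall's inequality again. ∎

A sensor bound is summarized by running minima. Given $M>0$, divide $[-M,M+2MT]$ into $\ell$ equal intervals with midpoints $a_k$, and put $\pi_k(s)=Ms^2-a_ks$.

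**Lemma 4.** *Let $t\le T$, and suppose that $\inf_{[0,t]}(y+\pi_k)=\inf_{[0,t]}(y'+\pi_k)$ for $k=1,\dots,\ell$. If $q\le y'$ on $[0,t]$, $|\dot q|\le M$ and $\dot q$ is $M$-Lipschitz, then*
$$
q\le y+\frac{M(1+T)^2}{2\ell^2}\quad\text{on }[0,t].
$$

*Proof.* Fix $s_0\in[0,t]$ and put $\eta=M(1+T)/\ell$. For some $k$, the derivative of $q+\pi_k$ at $s_0$ has modulus at most $\eta$. Its second derivative is at least $M$ almost everywhere. Hence
$$
(q+\pi_k)(s_0)-\frac{\eta^2}{2M}\le\inf(q+\pi_k)\le\inf(y'+\pi_k)=\inf(y+\pi_k)\le(y+\pi_k)(s_0).\qquad∎
$$

**Theorem 1.** *(a) For every plant (1) and $T<\infty$, $\mathcal E_N(T)=O(N^{-1})$.*

*(b) Under Assumptions 1 and 2, $\mathcal E_N(T)=O(N^{-2})$ for $T<\infty$.*

*(c) Under Assumptions 1–3, $\mathcal E_N(T)=O(T^2/N^2)$ uniformly in $T\ge1$. If also $p=0$, then $\mathcal E_N(\infty)=O(N^{-2})$.*

*Proof.* In every case the monitor reports
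$$
\square\bigcup\{X_0(d',t):\xi_t(d')=\xi_t(d)\}. \tag{5}
$$
This box contains $X_0(d,t)$. To bound its accuracy, take a record $d'$ with the same state as $d$ and a trajectory $x'$ compatible with $d'$. It suffices to find a point of $X_\varepsilon(d,t)$ within $\varepsilon$ of $x'(t)$.

We start with (b). Divide $[0,T]$ into $\ell$ cells $I_k$ of length $h=T/\ell$. The monitor stores the initial box and, componentwise,
$$
\int_{I_k\cap[0,t]}\!\!s^j\,\underline u\,ds,\qquad \int_{I_k\cap[0,t]}\!\!s^j\,\overline u\,ds,\qquad \inf_{[0,t]}(\overline y+\pi_k),\qquad \inf_{[0,t]}(-\underline y+\pi_k), \tag{6}
$$
for $j=0,1$ and $k=1,\dots,\ell$. These states satisfy Definition 1, and there are $2n+(4m+2p)\ell$ of them.

Since $CB=0$, we have $\frac{d}{ds}Cx=CF(x)$. So one constant $M$ satisfies the hypotheses of Lemma 4 for all sensors and all admissible trajectories. By that lemma, $Cx'$ violates the sensor bounds of $d$ by $O(h^2)$.

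Choose an input $u$ allowed by $d$ from Lemma 2, and let $x$ be its trajectory from $x'(0)$. Lemma 3 and $CB=0$ give $Cx-Cx'=O(h^2)$ on $[0,t]$. Lemma 3 and the bound on $U(t)$ give $x(t)-x'(t)=O(h^2)$. Thus the accuracy is $O(\ell^{-2})$. Small orders are covered by reporting a constant box.

For (a), replace the last two families in (6) by the infimum of $\overline y$ and the supremum of $\underline y$ over each $I_k\cap[0,t]$. Set these to zero before the cell begins. Since $Cx'$ is Lipschitz, it violates the sensor bounds of $d$ by $O(h)$. Now use the first part of Lemma 3.

For (c), use the states (6) separately on each block $[l,l+1]$, in local time, and choose $u$ block by block. Let $x^{(l)}$ use the input $u'$ before time $l$ and $u$ afterwards. Then $x^{(l)}$ and $x^{(l+1)}$ agree at time $l$. Lemma 3 controls their difference on the block, uniformly in $l$, and Assumption 3 makes it decay exponentially afterwards. Summing over $l$ gives the estimates of (b) with constants independent of $T$. The order is $O(\ell T)$, which proves the first claim.

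Finally let $p=0$. Fix $\theta>0$ with $4^\theta<e^\lambda$, and an integer $k$. Store a block of age $a=\lfloor t\rfloor-l$ with cells of length $h_a=2^{\lfloor\theta a\rfloor-k}$, and discard it once $h_a>1$. Moments of merged cells are sums of stored moments, so this is a monitor. Its order is $O(\sum_a2^{k-\theta a})=O(2^k)$.

On a discarded block choose any allowed input. The error made there is $O(1)$, which is again $O(h_a^2)$. The same summation gives
$$
|x(t)-x'(t)|=O\Big(\sum_{a\ge0}e^{-\lambda a}4^{\theta a-k}\Big)=O(4^{-k}).\qquad∎
$$

**Remark 2.** The states (6) depend on the dynamics only through $M$. The network enters in the output map (5), whose evaluation is a global optimization problem. If the input bounds are fixed in advance, one can take $x=x'$. Part (b) then holds without Assumption 1, and so covers ReLU networks.

### 3.2 Lower Bounds for Arbitrary Monitors

Under Assumption 1, let $\Psi(t,s)$ be the transition matrix of $\dot v=J(x(t))v$ along a trajectory $x$. The *impulse response* from $u_j$ to $x_i$ is
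$$
g(t,s)=\mathbf e_i^T\Psi(t,s)B\mathbf e_j.
$$
On a bounded time interval there is a constant $K_0$ with the following two properties along all admissible trajectories.

First, $\partial_sg=-\mathbf e_i^T\Psi(t,s)J(x(s))B\mathbf e_j$ is $K_0$-Lipschitz in $s$. Second, if an admissible $x'$ is obtained by adding $w$ to $u_j$, then
$$
\Big|x_i'(t)-x_i(t)-\int_0^tg(t,s)w(s)\,ds\Big|\le K_0\max_{s\le t}\Big|\int_0^sw\Big|^2. \tag{7}
$$
Indeed, Gronwall's inequality bounds $x'-x$ by a multiple of $\max_s|\int_0^sw|$. The Taylor remainder of $F$ is quadratic, and variation of constants gives (7).

**Theorem 2.** *Either of the following conditions implies $\mathcal E_N(T)=\Omega(N^{-2})$.*

*(a) There are a row $c^T$ of $C$ and a point $x^*$ with $|x^*|<R$ such that $F$ is $C^1$ near $x^*$, and $c$ and $J(x^*)^Tc$ are linearly independent.*

*(b) Assumption 1 holds. Along some admissible trajectory with $\sup|u|<R$, an impulse response satisfies $g=0$, $\partial_sg\ne0$ and $\partial_tg\ne0$ at a point with $0<s_0<t_0<T$.*

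For smooth $F$, condition (a) fails only if, for every sensor, $c^TF(x)$ is a function of $c^Tx$ alone on the open cube.

*Proof of (a).* The idea is to hide $N+1$ small offsets in a sensor bound. A later reading can then expose any one of them.

*Coordinates.* Take the known input $u=0$. Choose a coordinate plane on which the covectors $c^T$ and $c^TJ(x^*)$ remain independent. For $a$ in this plane, let $x(s,a)$ start at $x^*+a$, and put $q=c^Tx$. Fix a small $t_1\in(0,T)$. For $s\le t_1$, the map $a\mapsto(q,\dot q)(s,a)$ has invertible derivative at $a=0$.

For some $i$, the pair $(b,z)=(q(t_1,a),\pm x_i(t_1,a))$ is a local coordinate system near $a=0$. At $s=t_1$ we have $\partial_bq=1$, $\partial_zq=0$ and $\partial_z\dot q\ne0$. Choose $s^*<t_1$ close to $t_1$, and choose the sign of $z$, so that for some $\kappa>0$
$$
\kappa\le\partial_bq\le1/\kappa,\qquad \kappa\le\partial_zq\le1/\kappa \tag{8}
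$$
for $s$ near $s^*$ and $(b,z)$ in a small rectangle around the base point. The initial box is a small square centered at $x^*$ whose image lies in this rectangle.

*Records.* Let $M>0$ bound the Lipschitz constants of all the functions $\dot q(\cdot,a)$, and put
$$
o(s)=q(s,0)+2M(s-s^*)^2.
$$
By the implicit function theorem, for each $r$ near $s^*$ there is $a_r$ such that $q(\cdot,a_r)$ is tangent to $o$ at $r$. Moreover $a_r\to0$ as $r\to s^*$. Comparing second derivatives gives
$$
o(s)-q(s,a_r)\ge M(s-r)^2. \tag{9}
$$
Fix a closed interval $I\subset(0,t_1)$ around $s^*$ on which (8) holds and all the $a_r$ lie in the middle half of the square.

Divide $I$ into $N+1$ cells of length $h$ with midpoints $r_k$, and put $\eta=Mh^2/4$. The record $d_\sigma$ has upper sensor bound $o+\eta\sigma_k$ on cell $k$. All other sensor bounds are inactive.

Let $(b_k,z_k)$ be the coordinates of $a_{r_k}$. For large $N$, the trajectory $(b_k,z_k-\eta/\kappa)$ starts in the square. By (8) and (9), it satisfies $q\le o-\eta$ on $I$. Thus every $d_\sigma$ is consistent, and remains so after the additional reading $q(t_1)\ge b_k$.

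*Conclusion.* Take $\sigma,k$ from Lemma 1 at the end of $I$, and add this reading. By (9) and $\sigma_k=1$, the trajectory $(b_k,z_k)$ is compatible with $d_\sigma$. The monitor gives the same box for $d_{-\sigma}$. If its accuracy is $\varepsilon$, some trajectory $(b,z)$ therefore satisfies
$$
z\ge z_k-\varepsilon,\qquad b\ge b_k-\varepsilon,\qquad q(r_k;b,z)\le q(r_k;b_k,z_k)-\eta+\varepsilon.
$$
By (8), the first two inequalities give $q(r_k;b,z)\ge q(r_k;b_k,z_k)-2\varepsilon/\kappa$. Hence $\varepsilon\ge\eta/(1+2/\kappa)=\Omega(N^{-2})$. Small $N$ follow by monotonicity. ∎

*Proof of (b).* Here the offsets are hidden in an input bound, and the moving zero of $g$ exposes them.

*Records.* Replacing $u_j$ by $-u_j$ if necessary, assume $\partial_sg(t_0,s_0)>0$. Add to $u_j$ a function $w$ supported in $I=[s_0-\tau,s_0+\tau]$, with $|w|\le2\rho$. Let $g_w$ be the impulse response along the resulting trajectory.

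By continuity, there are $\kappa>0$ and $s_0<t_-<t_0<t_+<T$ such that, for all small $\tau,\rho$, all such $w$ and all $s\in I$,
$$
g_w(t_-,s)\,g_w(t_+,s)<0,\qquad \partial_sg_w(t,s)\ge\kappa\quad\text{for } t\in[t_-,t_+].
$$
Fix such $\tau\le\kappa/(8K_0)$ and $\rho\le\kappa/(64K_0)$, with $I\subset(0,t_-)$ and $2\rho+\sup|u|\le R$.

Let $\beta(\theta)$ equal $-1$ for $|\theta|<1/4$, $1$ for $1/4\le|\theta|<1/2$, and $0$ otherwise. This function is orthogonal to affine functions, and $\int|\theta|\beta(\theta)\,d\theta=1/8$. Divide $I$ into $N+1$ cells of length $h$ with midpoints $a_l$. On $I$ define
$$
r_\sigma(s)=\rho+\rho\sum_l\sigma_l\,\beta\big((s-a_l)/h\big).
$$
The record $d_\sigma$ allows $|w|\le r_\sigma$ on $I$. Otherwise it specifies the initial state and inputs exactly. Its sensor bounds are inactive.

*The tightest upper bound.* Fix $k$, and let $w_k=\rho\operatorname{sign}(s-a_k)$ on $I$. There is $t_k\in[t_-,t_+]$ such that $\gamma(s)=g_{w_k}(t_k,s)$ vanishes at $a_k$. Let $z(w)$ be the value of $x_i(t_k)$, and let $Z(\sigma)$ be its supremum under $d_\sigma$.

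Every allowed $w$ has the form $(r_\sigma-v)\operatorname{sign}(s-a_k)$ with $0\le v\le4\rho$. The primitive of $w-w_k$ is bounded by $\rho h+\|v\|_1$. By (7),
$$
\Big|z(w)-z(w_k)-\int_I|\gamma|(r_\sigma-\rho)+\int_I|\gamma|v\Big|\le2K_0\big(\rho^2h^2+\|v\|_1^2\big).
$$
For a given mass, $\int|s-a_k|v$ is smallest when $v=4\rho$ on an interval centered at $a_k$. Hence
$$
\int_I|\gamma|v\ge\frac{\kappa\|v\|_1^2}{16\rho}\ge2K_0\|v\|_1^2.
$$
Using this for the upper estimate and $v=0$ for the lower one gives
$$
\Big|Z(\sigma)-z(w_k)-\int_I|\gamma|(r_\sigma-\rho)\Big|\le2K_0\rho^2h^2.
$$

On each cell other than cell $k$, $|\gamma|$ is within $K_0h^2/8$ of an affine function. On cell $k$, it is within the same distance of $\dot\gamma(a_k)|s-a_k|$. Consequently
$$
\Big|Z(\sigma)-z(w_k)-\tfrac18\rho h^2\dot\gamma(a_k)\sigma_k\Big|\le\rho h^2\Big(\frac{K_0\tau}{4}+2K_0\rho\Big)\le\frac{\kappa\rho h^2}{16}.
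$$

*Conclusion.* Take $\sigma,k$ from Lemma 1 at the end of $I$. A monitor of accuracy $\varepsilon$ satisfies $Z(\sigma)\le\overline x_i(t_k)\le Z(-\sigma)+\varepsilon$. Therefore $\varepsilon\ge\kappa\rho h^2/8=\Omega(N^{-2})$. ∎

**Remark 3.** Both proofs need only two records with the same monitor state and opposite signs in coordinate $k$. The pigeonhole principle on $\{\pm1\}^{N+1}$ supplies such a pair for any deterministic monitor with $N$ bits of memory. Theorem 2 therefore also holds for digital monitors, with no continuity assumption.

### 3.3 Existence of Exact Monitors

Call the flow *sign-stable* on the horizon $T$ if each entry of $\Psi(t,s)$ is always nonnegative or always nonpositive, over all admissible trajectories and all $0\le s\le t\le T$. Cooperative systems are sign-stable. The first half of the next theorem is the known corner argument (Meyer et al., 2018). The second half is its converse.

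**Theorem 3.** *Let $p=0$, $B=I$ and $0<T\le\infty$, and let $F$ be real analytic. If the flow is sign-stable, there is an exact monitor of order $2n^2$. Otherwise $\mathcal E_N(T)>0$ for every $N$.*

*Proof.* Suppose that the flow is sign-stable. Then $x_i(t)$ is monotone in each initial coordinate and each input channel, in directions independent of $t$. Its maximum and minimum are attained at fixed corners of the initial box and of the input bounds. Running these $2n$ copies of the plant gives an exact monitor.

Now suppose that $g(t,s)=\mathbf e_i^T\Psi(t,s)\mathbf e_j$ takes both signs.

Call a $C^1$ path *regular* if its input $\dot x-F(x)$ has supremum norm less than $R$. This property persists under small $C^1$ perturbations and small rescalings of time. A *regular trajectory* is a regular path that starts in the open cube and has duration in $(0,T)$. Every admissible trajectory on a bounded interval can be approximated uniformly by regular ones, and then by polynomial regular ones.

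For any piecewise continuous path $\zeta$, let $\Psi[\zeta]$ be the transition matrix of $\dot v=J(\zeta)v$ over its duration. Put
$$
\mathcal K=\{v:\mathbf e_i^T\Psi[\zeta]v=0\text{ for all }\zeta\}.
$$
By concatenation, each $\Psi[\zeta]$ maps $\mathcal K$ into itself. Since it is invertible, it maps $\mathcal K$ onto itself. As $g\not\equiv0$, we have $\mathbf e_j\notin\mathcal K$, and so
$$
\Psi[\zeta]\mathbf e_j\notin\mathcal K\quad\text{for every }\zeta. \tag{10}
$$

*Step 1. Let $\zeta_0$ be regular. If $\mathbf e_i^T\Psi[\zeta]v=0$ for all nearby regular paths with the same endpoints and nearby durations, then $v\in\mathcal K$.*

Parametrize paths on $[0,1]$, and let $\zeta_1$ be any $C^1$ path with these endpoints. Traverse $(1-\theta)\zeta_0+\theta\zeta_1$ in time $\tau$. The quantity $\mathbf e_i^T\Psi v$ is analytic in $(\theta,\tau)\in\mathbb R\times(0,\infty)$ and vanishes on an open set. Hence it vanishes for $\theta=1$ and all $\tau$. Every piecewise continuous path is a bounded $L^1$ limit of such paths $\zeta_1$, and $\Psi$ is continuous under these limits.

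*Step 2. On some single admissible trajectory and for some $t$, the function $g(t,\cdot)$ takes both signs.*

Suppose not. Let $Y$ be the set of endpoints of regular trajectories. It is connected, being a continuous image of a convex set of initial states, inputs and durations. Let $Y_\pm$ consist of the endpoints $x(t)$ of regular trajectories with $\pm g(t,s)>0$ for some $s$.

Both sets are open and nonempty. They cover $Y$, because otherwise Step 1 would give $\mathbf e_j\in\mathcal K$. Hence they intersect. So there are regular trajectories $\zeta_+,\zeta_-$ with a common endpoint, on which $g$ is somewhere positive and somewhere negative, respectively.

We may take $\zeta_-$ polynomial, keeping its endpoints. Along it, $g(t,\cdot)$ is analytic, nonpositive and not identically zero. It is therefore negative at $s=t-\delta$ for arbitrarily small $\delta>0$.

Perturb $\zeta_+$ so that it ends at $\zeta_-(t-\delta)$, and append the last $\delta$ time units of $\zeta_-$. For small $\delta$, the result is admissible and lasts less than $T$. Its impulse response at the final time is negative at the junction. By continuity, it is still positive at an earlier time. This is a contradiction.

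*Step 3. The sign change depends on the future.*

By Step 2 and approximation, there is a polynomial regular trajectory on which $g(t,\cdot)$ changes sign at some $s_0\in(0,t)$. Fix $t_1\in(s_0,t)$, and put $v(s)=\Psi(t_1,s)\mathbf e_j$. This function is analytic on a neighborhood of $[0,t_1]$.

A *continuation* is a regular path $\zeta$ from $x(t_1)$ with duration less than $T-t_1$. Define $g_\zeta(s)=\mathbf e_i^T\Psi[\zeta]v(s)$. Let $D$ be the set of points in $(0,t_1)$ at which some $g_\zeta$ changes sign.

Suppose that $D$ is finite. For continuations near the original one, a sign change persists near $s_0$, so it must occur exactly at $s_0$. Step 1 then gives $v(s_0)\in\mathcal K$, contrary to (10). Thus $D$ is infinite.

Each $|g_\zeta|$ is analytic outside a finite subset of $[0,t_1]$, and is not analytic at a sign change of $g_\zeta$. These functions therefore span an infinite-dimensional space.

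*Step 4. No finite order suffices.*

Choose continuations $\zeta_1,\dots,\zeta_{N+1}$ whose functions $|g_{\zeta_k}|$ are linearly independent. Choose continuous $\beta_l$ with $\int_0^{t_1}|g_{\zeta_k}|\beta_l=\delta_{kl}$, and $\eta>0$ with $\eta\sum_l\|\beta_l\|_\infty\le1$.

Let $d_\sigma$ specify the nominal initial state and inputs, except that $u_j$ has uncertainty
$$
r_\sigma=\rho\Big(1+\eta\sum_l\sigma_l\beta_l\Big)\quad\text{on }[0,t_1].
$$
Continue the record with the input of $\zeta_k$. By (7), the tightest upper bound on $x_i$ at the final time is its nominal value plus $\int|g_{\zeta_k}|r_\sigma+O(\rho^2)$. Lemma 1 gives $\mathcal E_N(T)\ge2\eta\rho-O(\rho^2)$, which is positive for small $\rho$. ∎

### 3.4 Networks with ReLU Activations

ReLU and softplus obey the same global sector $[0,1]$, so a design based on that sector treats them alike. The next theorem shows that their monitors can need different orders. Its first part adapts the Fourier method of discrepancy theory (Roth, 1964). Its second part is a continuous version of the subset blow-up for nondeterministic automata.

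**Theorem 4.** *Let $R=2$.*

*(a) The plant*
$$
\dot x_1=u,\qquad\dot x_2=x_3,\qquad\dot x_3=0,\qquad\dot x_4=(x_1-x_2)_++(x_2-x_1)_+,
$$
*with sensors on $x_2$ and $x_3$, has $\mathcal E_N(2)=\Omega(N^{-7/4})$. With softplus in place of ReLU, it has $\mathcal E_N(2)=\Theta(N^{-2})$.*

*(b) For every $k\ge2$ there is a plant with $2k+1$ states, one sensor and $O(k)$ ReLU neurons that satisfies Assumptions 2 and 3 and has $\mathcal E_N(\infty)\ge1/7$ for all $N<2^{k-1}$.*

*Proof of (a).* The softplus claim follows from Theorems 1(b) and 2(a). For ReLU, take $x_1(0)=x_4(0)=0$ and $x_2(s)=a_1+a_2s$, with $a\in[-1,1]^2$ unknown. The input is known, so the record prescribes the path $x_1$.

*Records.* Put $\ell=\lceil\sqrt{2N}\rceil$ and $h=1/(2\ell^2)$. The nominal path has $\ell$ teeth on $[0,1]$ and is zero afterwards. For $k=0,\dots,\ell-1$, tooth $k$ starts at $\tau_k=2k\ell h$, rises with slope $1$ to height $\ell h$, and falls with slope $-1$.

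Fix a smooth nonzero $\chi\ge0$ supported in $(0,1/8)$, with $|\chi''|\le1/2$. For $\omega\in[-1,1]^{\ell\times\ell}$, let rising edge $k$ pass the level $y$ at time
$$
\tau_k+y+\phi_k(y),\qquad \phi_k(y)=h\sum_{j=0}^{\ell-1}\omega_{kj}\,\chi'(y/h-j).
$$
The resulting input is bounded by $2$ and is continuous in $\omega$ for the supremum norm.

*Effect on $x_4$.* We have
$$
x_4(2)=\int_0^2|x_2|\,ds+\iint_{0\le y\le x_1(s)}\operatorname{sign}(y-x_2(s))\,dy\,ds.
$$
Let $|a_2|\le1/2$ and put $y_k=(a_1+a_2\tau_k)/(1-a_2)$. In the region swept by moving edge $k$, the integrand equals $\operatorname{sign}(y-y_k)$ unless $|y-y_k|\le2|a_2|h$. Up to an error of $8|a_2|h^2$, this edge therefore changes $x_4(2)$ by
$$
-\int\phi_k(y)\operatorname{sign}(y-y_k)\,dy=2h^2\sum_j\omega_{kj}\,\chi(y_k/h-j).
$$
Given $|\alpha|\le\ell$ and $0\le\beta\le1$, choose $a$ so that $y_k/h=\alpha+\beta k$. Then $|a|\le1/(2\ell)$. The total change is $2h^2S(\alpha,\beta)$, up to an error of $4h^2$, where
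$$
S(\alpha,\beta)=\sum_{k,j}\omega_{kj}\,\chi(\alpha+\beta k-j).
$$

*Some line detects the change.* Put $P(\theta,\nu)=\sum_{k,j}\omega_{kj}e^{2\pi\mathrm i(k\theta-j\nu)}$ and $\hat\chi(\nu)=\int\chi(\alpha)e^{-2\pi\mathrm i\nu\alpha}d\alpha$. Since $\chi\ge0$ has support of length at most $1/8$, we have $|\hat\chi|\ge c_0>0$ on $[1,2]$. Plancherel's theorem in $\alpha$, followed by Parseval's identity for $P$, gives
$$
\int_0^1\!\!\int_{\mathbb R}S^2\,d\alpha\,d\beta\ge c_0^2\int_1^2\!\!\int_0^1|P(\nu\beta,\nu)|^2\,d\beta\,d\nu\ge\frac{c_0^2}{2}\sum_{k,j}\omega_{kj}^2.
$$
The function $S$ vanishes for $|\alpha|>\ell$. So if at least half of the entries of $\omega$ are $\pm1$, then $\max|S|=\Omega(\sqrt\ell)$.

*Conclusion.* For $\sigma\in\Sigma$, evaluate the polynomial with coefficient vector $\sigma$ at $\ell^2$ distinct points. At least $\ell^2-N\ge\ell^2/2$ values are nonzero. Multiply by a large constant and clip to $[-1,1]$. By compactness, this gives a continuous odd map $\omega(\sigma)$ with at least half of its entries equal to $\pm1$.

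Keep the sensors inactive before time $2$. Lemma 1 gives a pair $\pm\omega$ with the same monitor state at time $1$. Choose $a$ maximizing $|S|$, and report its $x_2,x_3$ exactly at time $2$. For large $N$, the two values of $x_4(2)$ differ by $\Omega(h^2\sqrt\ell)=\Omega(N^{-7/4})$. Widening the readings by $\varepsilon$ changes $x_4(2)$ by at most $6\varepsilon$, so this difference is at most $7\varepsilon$. ∎

*Proof of (b).* Take states $a,w\in\mathbb R^k$ and $q\in\mathbb R$, with a sensor on $q$ and
$$
\dot a=-a+u,\qquad\dot w=-w+u',\qquad\dot q=-q+\sum_i(1-|a_i|)_++(1-\|a-w\|_1)_+.
$$
This stable cascade satisfies Assumptions 2 and 3. In every record below, $a(0),u\in[-1,1]^k$, $w(0)=0$ and $q(0)=0$, and the sensor reads $q=0$. The known input $u'$ steers $w$.

A *visit of depth $\theta\in[0,1]$* to a vertex $v\in\{\pm1\}^k$ moves $w$ linearly from $0$ to $\theta v$, holds it there, and returns it to $0$. Each phase takes one time unit, so $|u'|\le2$. The trajectory $a\equiv v$ keeps $q=0$ during visits to other vertices and during visits of depth zero.

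Conversely, suppose that $q\le1/7$ throughout. Since $|\dot a_i|\le2$, a zero of $a_i$ would force $q\ge e^{-1/2}/4>1/7$ at some time. Hence $v=\operatorname{sign}a$ is constant. The forcing term of $q$ is then
$$
\|a-v\|_1+(1-\|a-w\|_1)_+\ge1-\|w-v\|_1.
$$
A visit of depth one to $v$ would give $q\ge1-e^{-1}$, so no such visit has occurred.

By monotonicity we may take $N=2^{k-1}-1$. Index $\sigma\in\Sigma$ by the vertices with $v_1=1$, and let $d_\sigma$ visit each such $v$ with depth $(\sigma_v)_-$. All these records are consistent, because $a\equiv(-1,\dots,-1)$ remains possible.

Take $\sigma$ and $v$ with $\sigma_v=1$ from Lemma 1. Continue with visits of depth one to all other vertices whose first entry is $1$. Under $d_\sigma$, the value $a_1=1$ is still possible. Under $d_{-\sigma}$, every trajectory with sensor slack at most $1/7$ has $a_1<0$. A common output box cannot have accuracy $\varepsilon\le1/7$. ∎

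## 4. Application to Lateral Vehicle Control Systems

Consider the bicycle model used by Wang et al. (2024). Its state is $x=(e_1,\dot e_1,e_2,\dot e_2)^T$, where $e_1$ is the lateral offset and $e_2$ is the heading error. The dynamics are
$$
\dot x=Ax+B_\Phi\Phi(x)+Bu,
$$
where $\Phi$ is a tanh steering controller and $u$ is the uncertain yaw rate demanded by the road. The first row of $A$ is $(0,1,0,0)$, and the first and third entries of $B_\Phi$ and $B$ vanish.

The example of Wang et al. uses an invertible output matrix. We suppose instead that only $e_1$ and $e_2$ are measured, with bounded error, and we omit the steering saturation. Then Assumptions 1 and 2 hold. For the offset sensor, $c=\mathbf e_1$ and $J(x)^Tc=\mathbf e_2$ for every $x$. Theorems 1(b) and 2(a) give
$$
\mathcal E_N(T)=\Theta(N^{-2})\qquad\text{for every }T<\infty.
$$

This holds for all vehicle parameters and for every width, depth and choice of weights of the controller. In particular, no training procedure can make an exact monitor of finite order possible. The monitor (5)–(6) has $8+8\ell$ states and reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ of them. By comparison, a general convex body in $\mathbb R^4$ needs on the order of $\varepsilon^{-3/2}$ facets. If the bounds on $u$ are fixed in advance, Remark 2 extends the upper bound to saturated and ReLU controllers.

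## 5. Conclusions

For smooth neural plants on a finite horizon, under Assumption 2 and either condition of Theorem 2, accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ monitor states. The same order suffices for all time for smooth contracting models in output-injection form. For analytic models of that form with $B=I$, exact monitors of finite order exist precisely when the flow is sign-stable.

Two questions remain open. For ReLU plants with varying input bounds, the worst-case finite-horizon exponent lies between $1$ and $7/4$, and for sensors of relative degree one our bounds leave a gap between $1$ and $2$. The results also leave open when the output map (5) can be evaluated efficiently.
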